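\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry,microtype,booktabs,enumitem}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\Delta}
\newcommand{\Ev}{\mathcal{E}_{\rm val}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Contextual Pricing of Several Goods\\ under Discontinuous Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one good with linear valuations, jumps in the demand curve are known not to change the minimax regret exponent of contextual pricing. We show that with several goods they can change it, and we determine by how much. A seller prices $k$ divisible goods. The mean values are an unknown $\beta$-H\"older function of a $d$-dimensional context, with $\beta\le1$, and the noise is an arbitrary random valuation over bundles. Write $s=d/\beta$. We prove that the minimax regret is
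\[
\widetilde\Theta\bigl(T^{\,1-1/\max\{k+2,\,2s\}}\bigr)
\]
for every $k\ge4$, and for $k\in\{2,3\}$ unless $k-1<s<3$. If demand is Lipschitz, or if there is only one good, the upper bound holds with $s+3$ in place of $2s$. For rich contexts, jumps therefore nearly square the number of buyers needed to learn. For linear valuations we obtain the optimal rate $\widetilde\Theta(T^{(k+1)/(k+2)})$ for every $k$. The upper bounds hold for arbitrary context sequences fixed in advance, and are attained in polynomial time for fixed $k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who posts prices learns about her customers only through what they buy. When their values also depend on a context, she must carry what she learned in one context over to another, using an imperfect estimate of how the two differ. If demand is Lipschitz, a small error in this estimate has a small effect. If demand jumps, the effect can be large. Whether this makes pricing harder to learn is a basic question, and we study it in the following model.

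\medskip
\noindent\fbox{\parbox{0.95\textwidth}{\textbf{Contextual pricing of $k$ goods.} In round $t=1,\ldots,T$:
\small
\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item A buyer arrives with a public context $x_t\in\R^d$.
\item He privately values each bundle $q\in\Q\subseteq[0,1]^k$ at $v_t(q)=\ip{f(x_t)}{q}+\xi_t(q)$.
\item The seller announces unit prices $p_t\in\R^k$.
\item The buyer takes a bundle $o_t$ that maximizes $v_t(q)-\ip{p_t}{q}$.
\item The seller sees $o_t$ and collects $\ip{p_t}{o_t}$.
\end{enumerate}}}
\medskip

For one indivisible good, linear $f$ and well-conditioned i.i.d.\ contexts, \citet{xu2026} showed that arbitrary noise permits the same $\widetilde O(T^{2/3})$ regret as Lipschitz noise. Their argument starts from a markdown: cutting the price by the estimation error keeps every buyer and costs only that error. With two goods, a buyer can react to a tiny error by switching to a different bundle. An error $\delta$ can then cost $\sqrt\delta$, whatever prices the seller chooses (Lemma~\ref{lem:sqrt}).

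\paragraph{Main contribution.}
Let $f$ be $\beta$-H\"older and $s=d/\beta$. For $k\ge2$ divisible goods, we show that the minimax regret lies between
\[
c\,T^{1-1/\max\{k+2,\,2s\}}\qquad\text{and}\qquad C\,T^{1-1/\max\{k+2,\,2s,\,s+3\}}\log^2T .
\]
The exponents agree unless $k-1<s<3$. In particular they agree for all $k\ge4$, and for Lipschitz $f$ they agree for every $(k,d)\ne(2,2)$ with $k\ge2$. When demand is Lipschitz or $k=1$, we prove the upper bound without the term $2s$. So for large $s$, average regret $\varepsilon$ takes about $\varepsilon^{-2s}$ buyers when demand can jump, and at most about $\varepsilon^{-s-3}$ when it is Lipschitz. To our knowledge this is the first proof that discontinuous demand raises the minimax exponent of contextual pricing with additive noise.

For linear $f$, the same algorithm has regret $\widetilde O(T^{(k+1)/(k+2)}+dT^{2/3})$. The first term is unavoidable even without contexts.

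\paragraph{Scope of agnosticism.}
The noise is a random function of the bundle. Goods may be substitutes or complements, valuations need not be concave, and their law may have atoms. The upper bounds cover both divisible and indivisible goods. The lower bounds use divisible goods.

\paragraph{Algorithmic idea.}
Because of the square-root loss, revenue accuracy $\gamma$ calls for valuation accuracy $\gamma^2$. Estimating $f$ that well from random prices takes about $\gamma^{-2s-4}$ rounds, which far exceeds the target horizon $\gamma^{-2s}$. We estimate $f$ only to accuracy $\gamma$. The remaining error is corrected by feedback while the seller is already posting near-optimal prices. This works because an error that hurts revenue also changes the purchased bundle in a way that points back to the error.

\paragraph{Technical contribution.}
The central step is a tracking lemma. It shows that a run of $\gamma^{-2}$ rounds both measures and earns the revenue of a chosen point on the demand graph to accuracy about $\gamma$, although the valuations move by about $\gamma$ from round to round. A multiscale expansion identifies the largest sets of contexts on which such a run succeeds, and this produces the exponent $2s$. Finally, a randomized scheduling argument lets different contexts share measurements, so that the costs of exploring contexts and prices add.

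\begin{table}[t]
\caption{Regret bounds, with $s=d/\beta$ and with $k,d$ fixed.}\label{tab}
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Setting & Demand & Regret & Reference\\
\midrule
One good, linear & agnostic & $\widetilde O(T^{3/4})$ & \citet{xu2022}\\
One good, linear, i.i.d.\ contexts & agnostic & $\widetilde\Theta(T^{2/3})$ & \citet{xu2026}\\
One good, H\"older & Lipschitz & $\widetilde O(T^{1-1/(s+3)})$ & \citet{tullii}\\
Contracts, $k+1$ outcomes, no context & agnostic & $\widetilde\Theta(T^{1-1/(k+2)})$ & \citet{ai}\\
\midrule
$k$ goods, H\"older & agnostic & $\widetilde O(T^{1-1/\max\{k+2,2s,s+3\}})$ & Theorem~\ref{thm:main}\\
$k\ge2$ goods, H\"older & agnostic & $\Omega(T^{1-1/\max\{k+2,2s\}})$ & Theorem~\ref{thm:lower}\\
$k$ goods, H\"older & Lipschitz & $\widetilde O(T^{1-1/\max\{k+2,s+3\}})$ & Theorem~\ref{thm:regular}\\
$k$ goods, linear & agnostic & $\widetilde\Theta(T^{1-1/(k+2)})$ & Theorems~\ref{thm:lower}, \ref{thm:linear}\\
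\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares these results with earlier ones, which Section~\ref{sec:related} discusses. The model is in Section~\ref{sec:setup}, the algorithm in Section~\ref{sec:alg}, and the theorems and key lemmas in Section~\ref{sec:main}. Section~\ref{sec:conclusion} lists what remains open. The appendices contain complete proofs.

\section{Related Work}\label{sec:related}

\paragraph{Contextual pricing with regular demand.}
\citet{tullii} treat one good with Lipschitz demand. They obtain $\widetilde O(T^{2/3})$ regret for linear valuations and $\widetilde O(T^{1-1/(s+3)})$ for H\"older valuations. We follow their outline: post random prices when the valuation estimate is poor, and otherwise eliminate residual prices using data shared among contexts. The unbiased signal from random prices also appears in \citet{fan}. \citet{gong24} allow general valuation classes, and \citet{gong26} allow smoother demand and quantity feedback. Both consider a scalar price and assume regularity of demand.

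\paragraph{Agnostic contextual pricing.}
\citet{xu2022} obtained $\widetilde O(T^{3/4})$ regret for one good with linear valuations and arbitrary bounded noise. \citet{xu2026}, our starting point, reached $\widetilde O(T^{2/3})$ for well-conditioned i.i.d.\ contexts. Their markdown and redirect rules use the ordering of the real line.

\paragraph{Several goods and discontinuous responses.}
\citet{roth16} and \citet{roth17} steer buyers toward a target bundle by gradient steps on prices, under concavity assumptions. The closest technique is due to \citet{ai}, who study contract design without contexts. They place a grid on the coordinates of \citet{minty}, in which a monotone response becomes Lipschitz, and they reach each grid point by stochastic approximation. We take both ideas from them: Lemma~\ref{lem:minty} is the pricing version of their parametrization, and our tracking run without its correction term is essentially their simulator. Their analysis concerns a fixed response map, whereas ours is translated by an unknown amount in every round.

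Our other tools are projected online gradient descent \citep{zinkevich}, multiscale expansions from online regression \citep{gaillard}, layered elimination \citep{auer}, rarely updated least squares \citep{abbasi}, the approachability potential of \citet{blackwell}, and random task selection from asynchronous computing \citep{martel}.

\paragraph{Lower bounds.}
The exponent $(k+1)/(k+2)$ is due to \citet{kl} for one good and to \citet{ai} for contracts. We give a proof in our model for completeness. Square-root losses from misspecified valuations are familiar from discounting arguments in multidimensional screening \citep{balcan,madarasz}. Lemma~\ref{lem:sqrt} shows that such a loss is forced even for linear prices and a pure translation of the valuation. The resulting separation resembles the gap between well-specified and misspecified regression over large classes \citep{rst}, although our model is well specified.

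\section{Problem Setup}\label{sec:setup}

The bundle set $\Q\subseteq[0,1]^k$ is compact, contains $0$ and the unit vectors $e_1,\ldots,e_k$, and is closed under setting a coordinate to zero. Examples are $[0,1]^k$ for divisible goods, $\{0,1\}^k$ for indivisible goods, and $\{0,e_1,\ldots,e_k\}$ for unit demand. Buyers break ties by a fixed measurable function of $(v_t,p_t)$. Put $u_t:=f(x_t)$, and let $\pi(x,p)$ be the expected payment at context $x$ and price $p$. The regret is
\[
R_T:=\E\sum_{t=1}^T\bigl(V_t^\star-\ip{p_t}{o_t}\bigr),\qquad V_t^\star:=\sup_{p\in\R^k}\pi(x_t,p).
\]

\subsection{Assumptions}

\begin{assumption}[Exogeneity and normalization]\label{ass:noise}
The contexts form an arbitrary sequence, fixed in advance and revealed one at a time. The $\xi_t$ are i.i.d.\ random continuous functions on $\Q$ with unknown law, $\xi_t(0)=0$, and $\E\,\xi_t(e_i)=0$ for all $i$.
\end{assumption}

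\begin{assumption}[Bounded marginal values]\label{ass:bdd}
Almost surely, $0\le v_t(q')-v_t(q)\le\|q'-q\|_1$ for all $q,q'\in\Q$ with $q\le q'$ coordinatewise.
\end{assumption}

\begin{assumption}[Valuation class]\label{ass:class}
One of the following holds, with known parameters.
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item[(H)] $x_t\in[0,1]^d$ and $\|f(x)-f(x')\|_2\le\|x-x'\|_\infty^\beta$, where $0<\beta\le1$. We write $s:=d/\beta$.
\item[(L)] $\|x_t\|_2\le1$ and $f(x)=\Theta x$, where $\|\Theta\|_F\le B_\theta$.
\end{itemize}
\end{assumption}

\paragraph{Scope of the assumptions.}
Assumptions~\ref{ass:noise} and~\ref{ass:bdd} are in force throughout. They imply $u_t\in[0,1]^k$, since $u_{t,i}=\E\,v_t(e_i)$. Random contexts that are independent of the noise are covered by conditioning. For $\Q=\{0,1\}$ we recover the usual model with a valuation in $[0,1]$.

Both the seller and the benchmark may subsidize a good. For $\Q=[0,1]^k$ or $\{0,1\}^k$, the algorithm never needs to do so. It can post $0$ in place of a negative $p_i$ and then treat $o_i$ as $1$. By monotonicity of $v_t$, the modified bundle is optimal at the intended prices, and the actual revenue is at least the intended revenue.

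\subsection{Notation}

Norms of vectors are Euclidean unless marked. We assume $T\ge2$. The positive constants $c,C$ may change between occurrences. They depend only on $(k,d,\beta)$ under (H), and only on $(k,B_\theta)$ under (L).

For a residual price $w\in\R^k$, define the expected surplus and the demand correspondence by
\[
W(w):=\E\max_{q\in\Q}\{\xi_1(q)-\ip wq\},\qquad S(w):=-\partial W(w).
\]
The function $W$ is convex, and it is nonincreasing and $1$-Lipschitz in each coordinate. Hence $S(w)\subseteq[0,1]^k$, and $S$ obeys the law of demand:
\begin{equation}\label{eq:law}
\ip{q-q'}{w-w'}\le0\qquad\text{for }q\in S(w),\ q'\in S(w').
\end{equation}
Any measurable maximizer $o$ at $w$ satisfies $W(w')\ge W(w)-\ip{\E o}{w'-w}$ for all $w'$, so $\E o\in S(w)$. In particular, the mean $\mu_t$ of $o_t$ given the past and $p_t$ lies in $S(p_t-u_t)$. We call demand \emph{$\lambda$-Lipschitz} if $S$ is single-valued and $\lambda$-Lipschitz.

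For $z\in\R^k$, let $q(z)$ be the solution of $q\in S(z+q)$. It exists and is unique by Lemma~\ref{lem:minty}. Thus $z$ labels the point of the demand graph with residual price $z+q(z)$ and mean purchase $q(z)$. Set
\[
V(u,z):=\ip{u+z+q(z)}{q(z)},\qquad \Z:=[-k-2,\,2]^k,\qquad \bar V_t:=\max_{z\in\Z}V(u_t,z).
\]

\section{Algorithm}\label{sec:alg}

Tracking--Elimination Pricing (Algorithm~\ref{alg}) works on levels $\ell=0,\ldots,L$ with accuracies $\gamma_\ell:=2^{-\ell}$. Let $\D:=\gamma_L$, $\Lambda:=C_0\log T\ge3$ and $\epsilon_\ell:=C_1\Lambda\gamma_\ell$. The constants $C_0$, $C_1$ and $C_2$ (used below) are sufficiently large. We always take $L\le\lceil\log_2T\rceil$.

\paragraph{Valuation rounds.}
In a valuation round, the seller picks a good uniformly at random, gives it a uniform price in $[0,1]$, and prices all other goods at $2$. The signal $Y_t:=k\,o_t$ has mean $u_t$. All other rounds are \emph{pricing rounds}.

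\paragraph{Bins and features.}
A pricing round $t$ belongs to one bin $b_\ell(t)$ on each level, and the bins are nested. It also has a feature vector $\phi_{\ell,t}$ of norm at most one. Each bin $b$ has a base point $c_b\in[0,1]^k$. Let $M_\ell$ be the number of level-$\ell$ bins. These objects are built as follows, from the contexts and the valuation rounds alone.

\emph{Under (H).} Dyadic cubes of generation $i$ have side $2^{-i}$. The first $\lceil C_2\D^{-2}\log T\rceil$ visits to each cube of generation $\lceil L/\beta\rceil$ are valuation rounds. On later visits, $\hat u_t$ is the average signal in that cube, projected onto $[0,1]^k$. Put
\[
\alpha:=\max\{1,\,2-2/s\},\qquad i_\ell:=\lceil\alpha\ell/\beta\rceil,\qquad I_\ell:=\lceil2\ell/\beta\rceil,\qquad G_\ell:=I_\ell-i_\ell+1 .
\]
The level-$\ell$ bins are the cubes of generation $i_\ell$. The base point $c_b$ is the value of $\hat u_t$ at the first pricing round in $b$. The vector $\phi_{\ell,t}$ has one coordinate for each cube of generations $i_\ell,\ldots,I_\ell$. That coordinate is $G_\ell^{-1/2}$ if the cube contains $x_t$, and $0$ otherwise.

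\emph{Under (L).} Let $\Gamma:=I+\sum xx^\top$ and $\widehat\Theta:=(\sum Yx^\top)\Gamma^{-1}$, with sums over past valuation rounds. Epoch $e$ uses the copies $\Gamma_e,\widehat\Theta_e$ saved at its start, and ends as soon as $\det\Gamma>2\det\Gamma_e$. Put $\tau:=\D/(C_2d\log T)$. Round $t$ is a valuation round if $\|\Gamma_e^{-1/2}x_t\|>\tau$. Otherwise set $\hat u_t:=\widehat\Theta_ex_t$. The bin $b=b_\ell(t)$ is the dyadic cube of side $\gamma_\ell$ in $[0,1]^k$ that contains the projection of $\hat u_t$ onto $[0,1]^k$, and $c_b$ is its center. Let $\psi_t$ have one block of length $d$ per epoch, with $\Gamma_e^{-1/2}x_t/\tau$ in the current block and zeros elsewhere. Let $\chi_{\ell,t}$ be the projection of $(\hat u_t-c_b)/(2\sqrt k\gamma_\ell)$ onto the unit ball. Set $\phi_{\ell,t}:=(\psi_t,\chi_{\ell,t})/\sqrt2$.

\paragraph{Tracking runs.}
Cut $\Z$ into $K_\ell:=((k+4)/\gamma_\ell)^k$ cubes of side $\gamma_\ell$. Their centers are the level-$\ell$ \emph{indices}, and each index has $2^k$ children on the next level.

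A \emph{run} belongs to a bin $b$ and an index $z$ of the same level $\ell$. It lasts at most $\gamma_\ell^{-2}$ rounds, which need not be consecutive. Number them $j=1,2,\ldots$, write $\phi_j$ for their level-$\ell$ features, and start from $\bar o_0=0$ and $A_1=0$. The run posts
\begin{equation}\label{eq:price}
p_j:=c_b+z+\bar o_{j-1}+A_j\phi_j .
\end{equation}
After observing $o_j$, it sets $g_j:=o_j-\bar o_{j-1}$ and updates
\begin{equation}\label{eq:update}
\bar o_j:=\bar o_{j-1}+g_j/j,\qquad A_{j+1}:=\Pi\bigl(A_j+\gamma_\ell^2\,g_j\phi_j^\top\bigr),
\end{equation}
where $\Pi$ projects onto the Frobenius ball of radius $\Lambda\gamma_\ell$.

\paragraph{Records and active indices.}
On a level $\ell<L$, the first completed run with index $z$ stores its average purchase as the \emph{record} $\hat q(z)$. A record is shared by all bins and never changes. Level $L$ keeps no records.

In a level-$0$ bin, all level-$0$ indices are \emph{active}. Once every active index of a level-$\ell$ bin $b$ has a record, these indices receive the scores
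\[
U_b(z):=\ip{c_b+z+\hat q(z)}{\hat q(z)} .
\]
Those within $2\epsilon_\ell$ of the best score \emph{survive}. Their children are the active indices of each level-$(\ell+1)$ bin inside $b$. An active set is nonempty, and is fixed once defined.

\begin{algorithm}[t]
\caption{Tracking--Elimination Pricing}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\ldots,T$}
\If{$t$ is a valuation round}
\State Post the random prices and store $Y_t$.
\Else
\State Find the least $\ell$ for which $b=b_\ell(t)$ has an active index without a record.
\If{$b$ has no open run}
\State Open one, with $z$ uniform among the unrecorded active indices of $b$.
\EndIf
\State Advance the open run of $b$ by one round, using \eqref{eq:price} and \eqref{eq:update}.
\If{this run has now had $\gamma_\ell^{-2}$ rounds}
\State Close it. If $\ell<L$ and its index has no record, write the record.
\EndIf
\EndIf
\EndFor
\end{algorithmic}
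\end{algorithm}

The \emph{uncorrected variant} of the algorithm, defined under (H), takes $\alpha=1$ and keeps $A_j=0$.

\subsection{Mechanics of the Algorithm}

\paragraph{Two feedback loops.}
The term $\bar o_{j-1}$ raises each price by the average sales of that good. For a constant valuation, this drives average sales to $q(z)$. The term $A_j\phi_j$ raises prices in contexts that have bought more than average and lowers them in the others. We never show that $A_j$ converges to a true parameter, and in directions where demand is flat it need not.

\paragraph{Size of the bins.}
A run has $\gamma_\ell^{-2}$ rounds. For $s\ge2$, the choice of $\alpha$ makes a bin contain about $\gamma_\ell^{-2}$ cubes on which $f$ is constant to within $\gamma_\ell^2$. The run can therefore afford about one observation per such cube. There are about $\gamma_\ell^{-2s}$ such cubes in all, and the lower bound says that they do have to be visited.

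\paragraph{Role of the random index.}
Many bins have open runs at the same time, and the contexts decide which of them advance. The random choice of $z$ keeps these bins from duplicating one another's work. A run is not cut short merely because another bin has recorded its index. This keeps the schedule independent of the index.

\section{Regret Analysis}\label{sec:main}

\begin{theorem}[H\"older valuations]\label{thm:main}
Assume (H), and let $D:=\max\{k+2,\,2s,\,s+3\}$. Algorithm~\ref{alg} with $L=\lceil D^{-1}\log_2T\rceil$ has
\[
R_T\le C\,T^{1-1/D}\log^2T .
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\Q=[0,1]^k$, and fix any policy.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item If $k\ge2$, some instance of (H) has $R_T\ge c\,T^{1-1/(2s)}$. This holds with i.i.d.\ uniform contexts, and with $\xi_t$ deterministic and known to the seller.
\item For every $k\ge1$, some instance with constant $u_t$ has $R_T\ge c\,T^{1-1/(k+2)}$. It can be taken to satisfy (H), or to satisfy (L) if $B_\theta\ge\sqrt k$.
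\end{enumerate}
\end{theorem}

\begin{theorem}[Lipschitz demand, or one good]\label{thm:regular}
Assume (H), and let $D':=\max\{k+2,\,s+3\}$. Suppose that $k=1$, or that demand is $\lambda$-Lipschitz for a known $\lambda$, on which the constants may then depend. The uncorrected variant with $L=\lceil(\log_2T)/D'\rceil$ has $R_T\le C\,T^{1-1/D'}\log^2T$.
\end{theorem}

\begin{theorem}[Linear valuations]\label{thm:linear}
Under (L), Algorithm~\ref{alg} with a suitable $L$ has
\[
R_T\le C\bigl(T^{(k+1)/(k+2)}+d\,T^{2/3}\bigr)\log^3T .
\]
\end{theorem}

Comparing the exponents in Theorems~\ref{thm:main}--\ref{thm:regular} gives the main conclusion.

\begin{corollary}[The cost of jumps]
For $k\ge2$ divisible goods under (H), the minimax regret is $\widetilde\Theta(T^{1-1/\max\{k+2,2s\}})$ whenever $s\le k-1$ or $s\ge3$. If $s>\max\{3,\,1+k/2\}$, it exceeds the minimax regret under $\lambda$-Lipschitz demand by a power of $T$, for every fixed $\lambda$.
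\end{corollary}

For example, take two goods and a Lipschitz function of ten features. The minimax regret is $\widetilde\Theta(T^{19/20})$, while under Lipschitz demand it is $\widetilde O(T^{12/13})$.

\paragraph{Proof architecture.}
Revenue is Lipschitz in the index $z$, so a grid of indices suffices. Within a bin, the valuation equals the base point plus a small linear function of the features, up to a second-order remainder. Tracking removes the effect of the linear part and tolerates the remainder. Elimination then makes each level-$\ell$ run cost $\widetilde O(1/\gamma_\ell)$, and it remains to count the runs.

\paragraph{Key lemmas.}
We begin with the geometry of the demand graph.

\begin{lemma}[Minty coordinates]\label{lem:minty}
The map $q(\cdot)$ is well defined and $1$-Lipschitz. The function $V$ is $C$-Lipschitz on $[0,1]^k\times\Z$, and $V_t^\star\le\bar V_t$ for every tie-breaking rule.
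\end{lemma}

\begin{proof}[Proof sketch]
The point $z+q(z)$ is the proximal point of $W$ at $z$. Every useful price has its label in $\Z$. See Appendix~\ref{app:minty}.
\end{proof}

\begin{lemma}[Local expansion]\label{lem:chart}
There is an event $\Ev$ of probability at least $1-T^{-2}$ on which the following holds. For every level-$\ell$ bin $b$ that contains a pricing round, there is a matrix $A_b$ with
\[
\|A_b\|_F\le\Lambda\gamma_\ell,\qquad \|u_t-c_b-A_b\phi_{\ell,t}\|\le\gamma_\ell^2\quad\text{for all pricing rounds $t$ in $b$.}
\]
For the uncorrected variant, the conclusion is instead $\|u_t-c_b\|\le3\gamma_\ell$. The number $N_{\rm val}$ of valuation rounds and the numbers of bins always satisfy
\[
\text{(H):}\ \ N_{\rm val}\le C\D^{-s-2}\log T,\ \ M_\ell\le C\gamma_\ell^{-\alpha s};\qquad
\text{(L):}\ \ N_{\rm val}\le Cd^3\D^{-2}\log^3T,\ \ M_\ell=\gamma_\ell^{-k}.
\]
Under (L) we assume here that $d\le T$.
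\end{lemma}

\begin{proof}[Proof sketch]
Under (H), the columns of $A_b$ are the increments of $f$ between nested cubes. Under (L), they are the whitened least-squares errors. See Appendix~\ref{app:chart}.
\end{proof}

In the next two lemmas, the uncorrected variant is considered only under the hypotheses of Theorem~\ref{thm:regular}.

\begin{lemma}[Tracking]\label{lem:track}
There is an event $\mathcal E\subseteq\Ev$ of probability at least $1-2T^{-2}$ on which every run, after any number $m$ of its rounds, satisfies
\[
m\,\|\bar o_m-q(z)\|^2+\sum_{j=1}^m\|\bar o_{j-1}-q(z)\|^2\le C\Lambda^2 .
\]
Here $z$ is the index of the run, and $C$ does not depend on $C_1$.
\end{lemma}

\begin{proof}[Proof sketch]
Sum the law of demand over the run. An uncorrected valuation error of size $\gamma_\ell$ could add $m\gamma_\ell$ to the right side. The update of $A_j$ replaces this by the regret of gradient descent, which is $O(\Lambda^2)$. See Appendix~\ref{app:track}.
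\end{proof}

\begin{lemma}[Regret of one run]\label{lem:run}
On $\mathcal E$, the sum of $\bar V_t-\ip{p_t}{o_t}$ over the rounds of any level-$\ell$ run, closed or not, is at most $C\Lambda/\gamma_\ell$.
\end{lemma}

\begin{proof}[Proof sketch]
The cube containing an optimal label is never eliminated, so active indices are nearly optimal. By Lemma~\ref{lem:track}, a run earns nearly the value of its index. See Appendix~\ref{app:run}.
\end{proof}

\begin{lemma}[Number of runs]\label{lem:count}
For $\ell<L$, the expected number of level-$\ell$ runs is at most $K_\ell+M_\ell(2+\log K_\ell)$.
\end{lemma}

\begin{proof}[Proof sketch]
The chance that a run is wasted equals the fraction of its candidate indices that other bins record in the meantime. Within a bin, these fractions add up to at most a harmonic sum. See Appendix~\ref{app:count}.
\end{proof}

The last lemma is the source of the separation.

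\begin{lemma}[Square-root loss]\label{lem:sqrt}
Let $\Q=[0,1]^2$ and $0<\delta\le1/256$. There is a concave $v_0$ with $v_0(0)=0$ such that the valuations $v_\sigma(q):=v_0(q)+\sigma\delta(q_1-q_2)$, $\sigma\in[-1,1]$, satisfy Assumption~\ref{ass:bdd} and have optimal revenue at least $1/2$. Yet every price vector earns at most $1/2-\sqrt\delta/16$ from at least one of $v_{1}$ and $v_{-1}$.
\end{lemma}

\begin{proof}[Proof sketch]
The best bundle is chosen only on a wedge of prices whose angle is of order $\sqrt\delta$. The perturbation moves the wedge sideways by $\delta$. The two wedges therefore meet only after a markdown of order $\sqrt\delta$. See Appendix~\ref{app:sqrt}.
\end{proof}

\paragraph{Proof sketch of the theorems.}
Lemmas~\ref{lem:minty}--\ref{lem:count} give
\begin{equation}\label{eq:master}
R_T\le CN_{\rm val}+C\log^2T\sum_{\ell=0}^L\frac{K_\ell+M_\ell}{\gamma_\ell}+CT\D\log T ,
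\end{equation}
and the upper bounds follow by choosing $\D$ (Appendix~\ref{app:main}). For Theorem~\ref{thm:lower}(i), we hide an independent sign $\sigma$ in each of about $2T$ cubes of contexts. For part (ii), we hide a small bump in a flat revenue function. Both are proved in Appendix~\ref{app:lower}.

\section{Discussion and Conclusion}\label{sec:conclusion}

\paragraph{Limitations and extensions.}
Our bounds do not match for $k=2$ with $1<s<3$, or for $k=3$ with $2<s<3$. In these ranges the valuation rounds dominate the upper bound. We also do not claim that Theorem~\ref{thm:regular} is tight in $s$, or that Theorem~\ref{thm:linear} is tight in $d$. The separation is proved for divisible goods, and not for a fixed finite set of bundles. Lemma~\ref{lem:count} needs contexts that do not react to the seller, a restriction that \citet{tullii} avoid for one good with Lipschitz demand. Smoothness $\beta>1$ is not treated. We report no experiments.

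\paragraph{Computation.}
A round requires a scan of at most $\sum_\ell K_\ell=O(\D^{-k})$ indices, one projected gradient step and, under (L), a least-squares update. Only visited cubes are stored. For fixed $k$, the running time is polynomial in $T$, $d$ and $1/\beta$.

\paragraph{Ethical considerations.}
The correction term adapts prices to very fine distinctions between contexts. If contexts describe people, this is fine-grained personalized pricing, and the choice of admissible features matters accordingly.

\paragraph{Conclusion.}
With one good, a markdown protects the seller against jumps at a cost equal to her estimation error. With several divisible goods, the cost can be the square root of that error. Feedback removes the part of the error that the data can reveal. For linear valuations this is enough to recover the context-free exponent. For H\"older valuations an error of order $T^{-\beta/d}$ always remains, and for rich contexts its square root determines the minimax regret.

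\appendix

\section{Proofs for the Tracking--Elimination Analysis}

\subsection{Proof of Lemma~\ref{lem:minty}}\label{app:minty}

The strongly convex function $W(w)+\frac12\|w-z\|^2$ has a unique minimizer $w$, characterized by $w-z\in S(w)$. So $q(z)=w-z$ exists and is unique. For $q=q(z)$ and $q'=q(z')$, \eqref{eq:law} gives $\|q-q'\|^2\le-\ip{q-q'}{z-z'}$. Hence $q(\cdot)$ is $1$-Lipschitz, and $V$ is Lipschitz on the bounded set $[0,1]^k\times\Z$.

A good priced above $1$ is never bought, because dropping it saves more than it loses. Replacing each price above $2$ by $2$ thus changes neither the set of optimal bundles nor their payments. If some $p_i<-k$, the bundle $e_i$ gives utility above $k$. No bundle is worth more than $k$, so the payment is then negative, and $p=0$ does better.

It follows that $V_t^\star$ is at most the supremum of $\ip pq$ over $p\in[-k,2]^k$ and $q\in S(p-u_t)$. For such a pair, $z:=p-u_t-q$ lies in $\Z$ and has $q(z)=q$. Therefore $\ip pq=V(u_t,z)\le\bar V_t$. \qed

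\subsection{Proof of Lemma~\ref{lem:chart}}\label{app:chart}

\paragraph{The signal.}
Suppose good $i$ has price $y\in[0,1]$ and all others have price $2$. Only good $i$ can be bought. The buyer's optimal utility is a convex Lipschitz function of $y$, with derivative $-o_{t,i}$ almost everywhere. By Assumption~\ref{ass:bdd}, it equals $v_t(e_i)$ at $y=0$ and $0$ at $y=1$. Thus $\int_0^1o_{t,i}\,dy=v_t(e_i)$, and averaging over $i$ and $\xi_t$ gives $\E Y_t=u_t$. The contexts alone determine which rounds are valuation rounds. The signals are therefore independent, with coordinates in $[0,k]$.

\paragraph{H\"older valuations.}
Generation $\lceil L/\beta\rceil$ has at most $2^d\D^{-s}$ cubes, and generation $i_\ell$ has at most $2^d\gamma_\ell^{-\alpha s}$. This gives both counts.

On a cube of generation $\lceil L/\beta\rceil$, $f$ varies by at most $\D$. By Hoeffding's inequality and a union bound over the at most $T$ visited cubes, with probability at least $1-T^{-2}$ we have $\|\hat u_t-u_t\|\le2\D$ in all pricing rounds. Let $\Ev$ be this event. Fix a level-$\ell$ bin $b$, and write $\gamma=\gamma_\ell$ and $G=G_\ell$. Since $\alpha\ge1$, $f$ varies by at most $\gamma$ on $b$. So $\|f(x)-c_b\|\le3\gamma$ for every $x\in b$, which is the claim for the uncorrected variant.

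Let $x_P$ be the center of a dyadic cube $P$, and let $P'$ be its parent. Define the column of $A_b$ indexed by $P$ to be
\[
\sqrt G\,(f(x_b)-c_b)\ \text{ if }P=b,\qquad \sqrt G\,(f(x_P)-f(x_{P'}))\ \text{ if }P\subsetneq b,\qquad 0\ \text{ otherwise}.
\]
By telescoping, $c_b+A_b\phi_{\ell,t}=f(x_P)$ for the cube $P$ of generation $I_\ell$ that contains $x_t$. This is within $2^{-\beta I_\ell}\le\gamma^2$ of $u_t$.

The column $P=b$ contributes at most $9G\gamma^2$ to $\|A_b\|_F^2$. A generation $i>i_\ell$ contributes at most $G\cdot2^{d(i-i_\ell)-2\beta i}$. The exponent is affine in $i$, so we bound it at the two ends. At $i=i_\ell$ it is at most $-2\ell$. At $i=I_\ell$ it is at most
\[
s(2-\alpha)\ell+d-4\ell\le d-2\ell,
\]
because $2-\alpha\le2/s$. Hence $\|A_b\|_F^2\le\max\{9,2^d\}\,G^2\gamma^2$. Since $G\le C\log T$, this is at most $\Lambda^2\gamma^2$ for large $C_0$.

\paragraph{Linear valuations.}
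We always have $\det\Gamma\le(1+T)^d$, so there are at most $Cd\log T$ epochs. At the start of a round in epoch $e$, we have $\Gamma\succeq\Gamma_e$ and $\det\Gamma\le2\det\Gamma_e$, and hence $\Gamma\preceq2\Gamma_e$. A valuation round therefore multiplies $\det\Gamma$ by $1+x_t^\top\Gamma^{-1}x_t\ge1+\tau^2/2$. This gives $N_{\rm val}\le Cd\tau^{-2}\log T$, as claimed.

With the sum taken over the valuation rounds before epoch $e$,
\[
B_e:=(\Theta-\widehat\Theta_e)\Gamma_e^{1/2}=\Theta\Gamma_e^{-1/2}-\sum_t(Y_t-u_t)(\Gamma_e^{-1/2}x_t)^\top .
\]
Each entry of the last sum is a combination of independent, centered, bounded variables. Its weights are deterministic and their squares add up to at most one. By Hoeffding's inequality and $d\le T$, with probability at least $1-T^{-2}$ all these entries are at most $C\sqrt{\log T}$ in absolute value, in every epoch. Let $\Ev$ be this event. On it, $\|B_e\|_F^2\le Cd\log T$ for all $e$.

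Put $B:=\tau\,[B_1\ B_2\ \cdots]$. Then $\|B\|_F\le C\tau d\log T\le\D$ for large $C_2$, and $B\psi_t=u_t-\hat u_t$ in every pricing round. In particular $\|\hat u_t-u_t\|\le\D$. As $u_t\in[0,1]^k$, we get $\|\hat u_t-c_b\|\le\D+\sqrt k\gamma_\ell\le2\sqrt k\gamma_\ell$, so the projection defining $\chi_{\ell,t}$ has no effect. The matrix $A_b:=\sqrt2\,[B\ \ 2\sqrt k\gamma_\ell I]$ then satisfies $u_t=c_b+A_b\phi_{\ell,t}$ and $\|A_b\|_F\le C\gamma_\ell\le\Lambda\gamma_\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}

Consider a level-$\ell$ run with bin $b$ and index $z$, and index all quantities by its own rounds. Write $\gamma=\gamma_\ell$, $q=q(z)$ and $a_j:=\bar o_j-q$. We will use
\[
m\gamma^2\le1,\qquad \|g_j\|^2\le k,\qquad a_j=a_{j-1}+g_j/j,\qquad o_j-q=g_j+a_{j-1}.
\]

\paragraph{A martingale bound.}
Let $\zeta_j$ be any vector determined by the instance and the history up to and including the price $p_j$. Given that history, $X_j:=\ip{o_j-\mu_j}{\zeta_j}$ is centered and lies in an interval of length $\sqrt k\|\zeta_j\|$. By Hoeffding's lemma, $\exp\bigl(k^{-1}\sum_j(X_j-\|\zeta_j\|^2/8)\bigr)$ is a supermartingale. Apply Ville's maximal inequality, with a union bound over the $T$ possible opening times. With probability at least $1-T^{-2}$, for all runs and all $m$,
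\begin{equation}\label{eq:mart}
\sum_{j\le m}\ip{o_j-\mu_j}{\zeta_j}\le\frac18\sum_{j\le m}\|\zeta_j\|^2+3k\log T .
\end{equation}
Let $\mathcal E$ be the intersection of $\Ev$ with this event, for the choice of $\zeta_j$ made below.

\paragraph{The main algorithm.}
Take $\zeta_j:=p_j-u_j-(z+q)$. Since $\mu_j\in S(p_j-u_j)$ and $q\in S(z+q)$, the law of demand gives $\ip{\mu_j-q}{\zeta_j}\le0$. On $\Ev$,
\[
\zeta_j=a_{j-1}+h_j-r_j,\qquad h_j:=(A_j-A_b)\phi_j,\qquad r_j:=u_j-c_b-A_b\phi_j,
\]
with $\|h_j\|\le2\Lambda\gamma$ and $\|r_j\|\le\gamma^2$. Hence $\|\zeta_j\|^2\le2\|a_{j-1}\|^2+18\Lambda^2\gamma^2$. Writing $\Sigma:=\sum_{j\le m}\|a_{j-1}\|^2$, we obtain from \eqref{eq:mart}
\begin{equation}\label{eq:up}
\sum_{j\le m}\ip{o_j-q}{\zeta_j}\le\tfrac14\Sigma+C\Lambda^2 .
\end{equation}
We now bound the same sum from below, using
\[
\ip{o_j-q}{\zeta_j}=\ip{o_j-q}{a_{j-1}}+\ip{g_j}{h_j}+\ip{a_{j-1}}{h_j}-\ip{o_j-q}{r_j}.
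\]

For the first term, expanding $a_j=a_{j-1}+g_j/j$ gives
\[
j\|a_j\|^2-(j-1)\|a_{j-1}\|^2=2\ip{o_j-q}{a_{j-1}}-\|a_{j-1}\|^2+\|g_j\|^2/j .
\]
Summing over $j$,
\[
\sum_{j\le m}\ip{o_j-q}{a_{j-1}}\ge\tfrac12m\|a_m\|^2+\tfrac12\Sigma-\tfrac k2(1+\log T).
\]

For the second term, $A_b$ lies in the ball onto which $\Pi$ projects. So
\[
\|A_{j+1}-A_b\|_F^2\le\|A_j-A_b\|_F^2+2\gamma^2\ip{g_j}{h_j}+k\gamma^4 .
\]
Summing over $j$ and using $A_1=0$,
\[
\sum_{j\le m}\ip{g_j}{h_j}\ge-\frac{\|A_b\|_F^2}{2\gamma^2}-\frac{km\gamma^2}2\ge-\frac{\Lambda^2+k}2 .
\]

For the last two terms,
\[
\sum_{j\le m}\ip{a_{j-1}}{h_j}\ge-\tfrac18\Sigma-2\sum_{j\le m}\|h_j\|^2\ge-\tfrac18\Sigma-8\Lambda^2,\qquad
\sum_{j\le m}\ip{o_j-q}{r_j}\le\sqrt k\,m\gamma^2\le\sqrt k .
\]
Combining these four bounds with \eqref{eq:up} yields $\frac12m\|a_m\|^2+\frac18\Sigma\le C\Lambda^2$.

\paragraph{The uncorrected variant.}
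Now $p_j-u_j=z+q+a_{j-1}-r_j$, where $r_j:=u_j-c_b$ has norm at most $3\gamma$ on $\Ev$. Put $\rho:=3\gamma$ if $k=1$, and $\rho:=3\lambda\gamma$ otherwise. We claim that
\begin{equation}\label{eq:black}
\ip{\mu_j-q}{a_{j-1}}\le\rho\|a_{j-1}\|\qquad\text{whenever }\|a_{j-1}\|>\rho .
\end{equation}
If $k=1$, then $a_{j-1}-r_j$ has the same strict sign as $a_{j-1}$, so the left side is nonpositive by \eqref{eq:law}. If demand is $\lambda$-Lipschitz, then $\mu_j$ is within $\rho$ of $S(z+q+a_{j-1})$, and \eqref{eq:law} applies to the latter. This proves the claim.

Take $\zeta_j$ to be $a_{j-1}$ minus its projection onto the ball of radius $\rho$ around the origin. It is a nonnegative multiple of $a_{j-1}$, with norm $(\|a_{j-1}\|-\rho)^+$. So \eqref{eq:black} gives $\ip{\mu_j-q-a_{j-1}}{\zeta_j}\le-\|\zeta_j\|^2$, that is, $\ip{g_j}{\zeta_j}\le X_j-\|\zeta_j\|^2$. Also $\|\zeta_{j+1}\|\le\|\zeta_j+g_j/j\|$, because the right side is the distance from $a_j$ to a point of the ball. Hence
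\[
j\|\zeta_{j+1}\|^2-(j-1)\|\zeta_j\|^2\le2X_j-\|\zeta_j\|^2+k/j .
\]
Summing and using \eqref{eq:mart} gives $m\|\zeta_{m+1}\|^2+\frac34\sum_{j\le m}\|\zeta_j\|^2\le C\log T$. The lemma follows, since $\|a_{j-1}\|\le\|\zeta_j\|+\rho$ and $m\rho^2\le C$. \qed

\subsection{Proof of Lemma~\ref{lem:run}}\label{app:run}

Work on $\mathcal E$. By Lemma~\ref{lem:chart}, $\|u_t-c_b\|\le2\Lambda\gamma_\ell$ for each pricing round $t$ in a level-$\ell$ bin $b$. By Lemma~\ref{lem:track} with $m=\gamma_\ell^{-2}$, each level-$\ell$ record satisfies $\|\hat q(z)-q(z)\|\le C\Lambda\gamma_\ell$, whichever bin wrote it. With Lemma~\ref{lem:minty} and large $C_1$, this gives
\begin{equation}\label{eq:score}
|U_b(z)-V(u_t,z')|\le\epsilon_\ell
\end{equation}
for every scored index $z$ of $b$, every $z'$ in the cube of $z$, and every pricing round $t$ in $b$.

\paragraph{Active indices are nearly optimal.}
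Fix a pricing round $t$, a maximizer $z^\star\in\Z$ of $V(u_t,\cdot)$, and a nested sequence of index cubes containing $z^\star$. We show by induction that the center of the level-$\ell$ cube is active in $b_\ell(t)$ whenever that bin's active set is defined. This holds on level $0$. If it holds on level $\ell$ and the scores are computed, then by \eqref{eq:score} this center scores at least $\bar V_t-\epsilon_\ell$, while no index scores more than $\bar V_t+\epsilon_\ell$. So it survives, and its children are active.

Every survivor therefore scores at least $\bar V_t-3\epsilon_\ell$. By \eqref{eq:score}, its children $z'$ have $V(u_t,z')\ge\bar V_t-4\epsilon_\ell$. On level $0$, all gaps are at most $C$. Since $V$ is Lipschitz, every active index $z$ of a level-$\ell$ bin $b$ satisfies
\begin{equation}\label{eq:gap}
V(c_b,z)\ge\bar V_t-C\Lambda\gamma_\ell\qquad\text{for all pricing rounds $t$ in $b$.}
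\end{equation}

\paragraph{A run earns the value of its index.}
Consider a run with $m\le\gamma^{-2}$ rounds, in the notation of Appendix~\ref{app:track}. By \eqref{eq:price},
\[
\sum_{j\le m}\ip{p_j}{o_j}=m\ip{c_b+z+q}{q+a_m}+\sum_{j\le m}\ip{a_{j-1}+A_j\phi_j}{o_j}.
\]
By Lemma~\ref{lem:track} and the Cauchy--Schwarz inequality, both $m\|a_m\|$ and $\sum_j\|a_{j-1}\|$ are at most $C\Lambda\sqrt m\le C\Lambda/\gamma$. Also $\sum_j\|A_j\phi_j\|\le m\Lambda\gamma\le\Lambda/\gamma$. So the revenue is at least $mV(c_b,z)-C\Lambda/\gamma$. Applying \eqref{eq:gap} to each of the $m$ rounds completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

At most $K_\ell$ level-$\ell$ runs write a record, and at most $M_\ell$ are never closed. Call the other level-$\ell$ runs \emph{redundant}. They close after their index has been recorded.

Generate the seller's randomness from independent seeds, one per round. Fix a round $t$, and condition on $\xi_1,\ldots,\xi_T$ and on all seeds except that of round $t$. This determines whether a level-$\ell$ run opens in round $t$. Suppose one does. The conditioning also determines its bin and the set $\U$ from which its index $z$ is drawn, and $z$ is still uniform on $\U$.

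Until this run closes, its index and its observations are used only to set the prices of its own rounds. They do not enter any bin, feature, record or active set, or the choice of a level. By induction on time, the assignment of rounds to runs and everything that happens in the other rounds is therefore the same for all values of $z$, up to the moment of closing. In particular, whether the run closes does not depend on $z$. Neither does the set $\U'\subseteq\U$ of indices that are still unrecorded just before it closes. Put $\U':=\U$ if it never closes. The conditional probability that the run is redundant is then
\[
\frac{|\U|-|\U'|}{|\U|}\le\sum_{i=|\U'|+1}^{|\U|}\frac1i .
\]
The next run of the same bin draws from a subset of $\U'$. So along every sample path, the right sides for the runs of one bin add up to at most $1+\log K_\ell$. Summing over $t$ and taking expectations bounds the expected number of redundant runs by $M_\ell(1+\log K_\ell)$. \qed

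\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:regular} and~\ref{thm:linear}}\label{app:main}

All posted prices have norm at most $C\Lambda$. So a round contributes at most $C\Lambda$ to the regret, and the complement of $\mathcal E$ contributes at most $C$ in expectation. A valuation round contributes at most $C$. Every pricing round belongs to exactly one run, and level $L$ has at most $T\D^2+M_L$ runs. Lemmas~\ref{lem:minty}, \ref{lem:run} and~\ref{lem:count} now give \eqref{eq:master}. We insert the counts from Lemma~\ref{lem:chart} and sum the geometric series.

\paragraph{Theorem~\ref{thm:main}.}
Here $\alpha s=\max\{s,2s-2\}$, so
\[
R_T\le C\bigl(\D^{-s-2}+\D^{-k-1}+\D^{1-2s}+T\D\bigr)\log^2T\le C\bigl(\D^{1-D}+T\D\bigr)\log^2T .
\]
The result follows because $\D$ is within a factor of two of $T^{-1/D}$.

\paragraph{Theorem~\ref{thm:regular}.}
Here $\alpha=1$, so the term $\D^{1-2s}$ is absent and the same calculation applies with $D'$.

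\paragraph{Theorem~\ref{thm:linear}.}
If $d>T^{1/3}$, the claim follows from $R_T\le C\Lambda T$. Otherwise, choose $\D$ within a factor of two of $\max\{T^{-1/(k+2)},\,dT^{-1/3}\}$. Then
\[
R_T\le C\bigl(d^3\D^{-2}+\D^{-k-1}+T\D\bigr)\log^3T\le C\bigl(T^{(k+1)/(k+2)}+dT^{2/3}\bigr)\log^3T .
\]
This proves all three theorems. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:sqrt}}\label{app:sqrt}

Let $\eta:=\sqrt\delta\le1/16$. Use the coordinates $q_+:=q_1+q_2$ and $q_-:=q_1-q_2$, in which $\Q$ is the set $|q_-|\le\min\{q_+,2-q_+\}$. Define
\[
v_0(q):=\tfrac12q_+-\tfrac38\max\{0,\ q_++\eta|q_-|-1\},\qquad \mathcal K:=\{q\in\Q:\ q_++\eta|q_-|\le1\}.
\]
This function is concave and piecewise linear. Each partial derivative of $v_\sigma$ is within $\frac38\eta+\delta<\frac18$ of either $\frac12$ or $\frac18$. So Assumption~\ref{ass:bdd} holds.

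Write a price vector as $\ip pq=(\frac12-\theta)q_++\theta'q_-$, and put $\rho:=\theta'-\sigma\delta$. The buyer $v_\sigma$ maximizes
\[
h(q):=v_0(q)-P(q),\qquad\text{where }P(q):=(\tfrac12-\theta)q_++\rho q_- .
\]
For a bundle $o$ he pays $P(o)+\sigma\delta o_-\le P(o)+\delta$.

\paragraph{The optimal revenue.}
Take $\rho=0$ and $0<\theta<3/8$. Then $h(q)=\theta q_+-\frac38\max\{0,q_++\eta|q_-|-1\}$ has the unique maximizer $(q_+,q_-)=(1,0)$. The payment is $\frac12-\theta$. Letting $\theta\downarrow0$ shows that the optimal revenue is at least $1/2$.

\paragraph{No price suits both buyers.}
Given any price, choose $\sigma\in\{-1,1\}$ with $|\rho|\ge\delta$, and let $o$ be any maximizer of $h$. We claim that $P(o)<\frac12-\frac\eta8$. Suppose not.

If $o\notin\mathcal K$, then $yo\in\Q\setminus\mathcal K$ for $y$ slightly below $1$. The left derivative of $y\mapsto h(yo)$ at $1$ is nonnegative, so
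\[
P(o)\le\tfrac12o_+-\tfrac38(o_++\eta|o_-|)\le\tfrac14,
\]
a contradiction. Thus $o\in\mathcal K$, and $P(o)=\frac12o_+-h(o)$. Since $h(o)\ge h(0)=0$ and $o_+\le1-\eta|o_-|$, we obtain
\[
h(o)\le\eta/8,\qquad o_+\ge1-\eta/4,\qquad |o_-|\le1/4 .
\]
Consider the bundle with $q_+=o_+-\eta/2$ and $q_-=o_--\frac12\operatorname{sign}\rho$. It is feasible because $|q_-|\le\frac34\le q_+\le1$. It lies in $\mathcal K$ because $q_++\eta|q_-|\le o_++\eta|o_-|$. On $\mathcal K$ we have $h(q)=\theta q_+-\rho q_-$, so $h(q)\le h(o)$ says that $\theta\ge|\rho|/\eta$. But then
\[
h(o)=\theta o_+-\rho o_-\ge|\rho|\Bigl(\frac1\eta-\frac12\Bigr)\ge\frac\delta{2\eta}=\frac\eta2,
\]
which contradicts $h(o)\le\eta/8$. This proves the claim. The payment is therefore at most $\frac12-\frac\eta8+\eta^2\le\frac12-\frac\eta{16}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Let $m:=\lceil(2T)^{1/d}\rceil$ and $\delta:=m^{-\beta}/256$. Cut $[0,1]^d$ into $m^d$ equal cubes $P$, and give each an independent uniform sign $\sigma_P$. For $x\in P$, set
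\[
\sigma(x):=\sigma_P\min\{1,\ 4m\operatorname{dist}_\infty(x,\partial P)\}.
\]
Then $|\sigma(x)-\sigma(x')|\le4\min\{1,m\|x-x'\|_\infty\}\le4m^\beta\|x-x'\|_\infty^\beta$.

A buyer with context $x$ values the first two goods by $v_{\sigma(x)}$ from Lemma~\ref{lem:sqrt}, has no value for the other goods, and breaks ties lexicographically. The other goods never bring positive revenue and do not affect which quantities of the first two are optimal. With $u^0:=(v_0(e_1),v_0(e_2),0,\ldots,0)$, this is the instance
\[
f(x)=u^0+\delta\sigma(x)(e_1-e_2),\qquad \xi_t(q)=v_0(q_1,q_2)-\ip{u^0}q .
\]
It satisfies Assumptions~\ref{ass:noise} and~\ref{ass:bdd}. It satisfies (H) because $4\sqrt2\,\delta m^\beta\le1$.

Draw the contexts i.i.d.\ uniformly. With probability at least $2^{-d}(1-T/m^d)\ge2^{-d-1}$, the context $x_t$ has $|\sigma(x_t)|=1$ and lies in a cube that has not been visited before. In that case $\sigma(x_t)$ is a uniform sign given the history, $x_t$ and $p_t$. By Lemma~\ref{lem:sqrt}, the conditional expected regret of the round is at least $\sqrt\delta/32$. Here we use that $V_t^\star-\pi(x_t,p_t)$ is never negative. Averaged over the signs,
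\[
R_T\ge2^{-d-6}\,T\sqrt\delta\ge c\,T^{1-\beta/(2d)} .
\]
Some choice of the signs attains this bound. By averaging again, so does some fixed sequence of contexts. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

\paragraph{The instances.}
Let $g(y):=\min\{3/4,\,1/(4y)\}$ on $[0,1]$, and let $H_0(p):=-\sum_i\int_0^{p_i}g$ on $[0,1]^k$. This function is convex, and its Hessian is at least $I/4$ on $(\frac12,1)^k$. For an integer $m\ge8$, place $N:=m^k$ disjoint open cubes $E_1,\ldots,E_N$ of side $h:=1/(2m)$ in $(\frac12,1)^k$, with centers $y^1,\ldots,y^N$.

Fix a smooth $\psi$ with compact support in $(-\frac12,\frac12)^k$ such that $\|\nabla\psi\|\le\frac1{16}$, $\|\nabla^2\psi\|_{\rm op}\le\frac14$, and $\nabla\psi(0)=-\kappa e_1$ for some $\kappa>0$. For $1\le j\le N$, the function
\[
H_j(p):=H_0(p)+h^2\psi\bigl((p-y^j)/h\bigr)
\]
is convex and continuously differentiable.

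Let $\nu$ have independent coordinates with density $8\cos^2(4\pi y)$ on $[-\frac18,\frac18]$. In instance $j\in\{0,\ldots,N\}$, each buyer draws a fresh $\nu$ and has the valuation
\[
v(q):=F(q)-F(0),\qquad F(q):=\min_{y\in[0,1]^k}\{H_j(y)+\ip y{q-\nu}\}.
\]
This is a minimum of affine functions with slopes in $[0,1]^k$, so Assumption~\ref{ass:bdd} holds. Taking $u:=(\E v(e_i))_{i\le k}$ and $\xi:=v-\ip u\cdot$ gives Assumption~\ref{ass:noise}. Let $x_t=e_1$ in every round. Then $f\equiv u$ satisfies (H), and $\Theta=ue_1^\top$ satisfies (L) when $B_\theta\ge\sqrt k$.

\paragraph{The purchases.}
Given $p$, let $\bar p$ be its projection onto $[0,1]^k$, and put $\bar q:=\nu-\nabla H_j(\bar p)\in(0,1)^k$. Define $o_i:=\bar q_i$ if $p_i\in[0,1]$, $o_i:=0$ if $p_i>1$, and $o_i:=1$ if $p_i<0$.

The objective defining $F(o)$ has gradient $o-\bar q$ at $\bar p$, so $\bar p$ minimizes it over the cube. For every $q\in\Q$, it follows that
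\[
F(q)-F(o)\le\ip{\bar p}{q-o}\le\ip p{q-o}.
\]
Thus $o$ is an optimal bundle. For $p\in(0,1)^k$ it is the only one, since equality forces $p$ to attain the minimum in $F(q)$, and hence $q=\bar q$. In particular $v$ determines $\nu$, and we may break ties in favor of $o$.

At a price outside $E_j$, the purchase has the same law in instances $j$ and $0$. Its expected revenue is at most $k/4$, because $yg(y)\le1/4$. At the price $y^j$, instance $j$ has expected revenue at least $k/4+\kappa h/2$. At a price inside $E_j$, the two laws are translates of the law of $\nu$ at distance at most $h$ from each other. The square root of the density of $\nu$ is Lipschitz and compactly supported, so their Hellinger affinity is at least $1-Ch^2$.

\paragraph{The testing argument.}
Let $N_j$ count the rounds with $p_t\in E_j$. Choose $j\ge1$ with $\E_0N_j\le T/N$, and put $n:=\lfloor4T/N\rfloor\le T/2$. By Markov's inequality, $\Pp_0(N_j\le n)\ge3/4$.

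Stop the interaction just before the purchase at the $(n+1)$st visit to $E_j$, or at the horizon. The stopped transcript determines whether $N_j\le n$. Its transition kernels in instances $0$ and $j$ differ only at the at most $n$ purchases inside $E_j$. By backward induction on the rounds, the affinity of its two laws is at least $(1-Ch^2)^n$. Their total variation distance is therefore at most
\[
\sqrt{2Cnh^2}\le\sqrt{2CTm^{-k-2}} .
\]
Take $m:=\lceil C'T^{1/(k+2)}\rceil$, with $C'\ge8$ so large that $Ch^2\le1$ and this distance is at most $1/4$. Then $\Pp_j(N_j\le T/2)\ge1/2$. In instance $j$,
\[
R_T\ge\frac{\kappa h}2\,\E_j[T-N_j]\ge\frac{\kappa hT}8\ge c\,T^{(k+1)/(k+2)},
\]
which completes the proof. \qed

\end{document}
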